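# The Optimal Error Factor for Reducing Label Ranking to Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking of $m$ labels can be predicted by training a multiclass classifier for every subset of $k$ labels and combining the outputs. Brinker and Hüllermeier bounded the 0/1 training loss of this method by $2m(m-1)/(k(k-1))$ times the average classification error. We determine the best possible factor when the decomposed examples may carry importance weights. It is $\Theta(m\log m/(k\log k))$ for all $2\le k\le m$. For $k=m^{o(1)}$, it is $(1+o(1))\,m\ln m/h_k$, where $h_k$ is given by a variational formula. Since $h_k>\ln k!$, the optimal factor for every fixed $k$ lies below the information-theoretic cost of sorting. For pairwise learning it is $(\frac12+o(1))\,m\log_2m$. We also strengthen the original bound without any change to the classifiers or the aggregation rule.

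**Keywords:** Label ranking · Multiclass classification · Learning reductions · Error correction

## 1 Introduction

Label ranking (LR) is the preference learning task of assigning to each instance a total order of $m$ fixed labels. A common way to solve it is by reduction to classification. Ranking by pairwise comparison [11] trains a classifier for each pair of labels. The method LR2MC of Brinker and Hüllermeier [8] trains one for each subset of $k$ labels, with the $k!$ orders of the subset as classes. Adapting an argument for output codes [2], they proved that

$$\text{average 0/1 training loss}\;\le\;\frac{2m(m-1)}{k(k-1)}\,\varepsilon, \tag{1}$$

where $\varepsilon$ is the average training error of the classifiers.

Related work falls into three groups. The first concerns learning reductions. Importance weights and adaptive calls to classifiers are standard tools there [6,7], and constant factors are known for pairwise ranking losses [1,4]. Those results do not give such factors for the 0/1-loss. Recent work on sub-rankings in LR addresses calibration [13]. The second group concerns sorting. Beigel and Gill [5] showed that a device which orders $k$ items must be used on the order of $m\log m/(k\log k)$ times to order $m$ items, and that this suffices. The third group concerns adversary bounds in query complexity [3,10,12].

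This paper determines how far the factor in (1) can be lowered by weighting. An upper bound of the right order follows from sorting and a union bound, and we claim no novelty for that step. Lower bounds for sorting do not transfer, however, because a reduction may read all classifiers and exploit their redundancy. We prove a lower bound for all weights and all randomized aggregation rules. We then construct a reduction that attains it, including the leading constant. For every fixed $k$, this constant is strictly smaller than what any sorting algorithm yields through the union bound.

Several ingredients come from elsewhere. The overlap condition of Sect. 3.2 is the constraint in the classical minimax adversary bound of Laplante and Magniez [12]; see [3, Lemma 7]. Moving a single label and weighting the move by its inverse length is due to Høyer, Neerbek and Shi [10]. Together, these methods already give the order of our lower bound for $k=2$. The link between inverse rank distances and the Ulam metric, a weak form of which appears in Lemma 2, goes back to Charikar and Krauthgamer [9].

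Section 2 fixes notation, and Sect. 3 defines weighted reductions. Section 4 contains the bounds and their proofs. Section 5 treats computational complexity, and Sect. 6 lists open questions.

## 2 Label Ranking

Let $\mathcal L$ be a set of $m$ labels and $\mathcal L^*$ the set of its rankings. The training data are $(x_1,\pi_1),\dots,(x_n,\pi_n)\in\mathcal X\times\mathcal L^*$. The loss $\ell_{01}$ of two rankings is $0$ if they are equal and $1$ otherwise. We write $\pi^{(L)}$ for the restriction of $\pi$ to $L\subseteq\mathcal L$, and $d_\pi(a,b)$ for the distance between the positions of $a$ and $b$ in $\pi$. Sums over $L$ range over the subsets of size $k$.

The *inversion graph* of $\pi$ and $\sigma$ joins two labels if the rankings order them differently. Transitivity gives the following property.

**(B)** If $ab$ is an edge, then every label between $a$ and $b$, in either ranking, is adjacent to $a$ or to $b$.

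With $H_u=\sum_{j=1}^u1/j$, we put

$$G(u)=\sum_{1\le s<t\le u}\frac1{t-s}=u(H_u-1).$$

Note that $\frac12u\ln u\le G(u)\le u\ln u$ for $u\ge1$.

## 3 Weighted Reduction to Multiclass Classification

### 3.1 Decomposition

For every $L$ there is a classifier $f_L:\mathcal X\to L^*$. An example $(x,\pi)$ enters its training set as $(x,\pi^{(L)})$ with a weight $w_\pi(L)\ge0$. We require the total weight $\sum_Lw_\pi(L)$ to be positive. Given a table $y=(y_L)_L$ of predictions, the *cost* of $\pi$ is

$$c_\pi(y)=\sum_Lw_\pi(L)\,\ell_{01}(\pi^{(L)},y_L).$$

With $y(x)=(f_L(x))_L$, the average classification error on the decomposed data is

$$\varepsilon_w=\frac{\sum_ic_{\pi_i}(y(x_i))}{\sum_i\sum_Lw_{\pi_i}(L)}.$$

Uniform weights give the error $\varepsilon$ in (1).

### 3.2 Aggregation

An aggregation rule is a possibly randomized map $\Phi$ from tables to rankings, and the final predictor is $f(x)=\Phi(y(x))$. LR2MC returns a minimizer of $\sum_L\ell_{01}(\pi^{(L)},y_L)$.

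The reduction $(w,\Phi)$ has *factor* $A$ if, for all training sets and all classifiers,

$$\frac1n\sum_{i=1}^n\mathbf E\,\ell_{01}(\pi_i,f(x_i))\le A\,\varepsilon_w.$$

Let $A(m,k)$ be the infimum of the factors of all reductions. If every $\pi$ has total weight $A$ and

$$\mathbf P(\Phi(y)\ne\pi)\le c_\pi(y)\qquad\text{for all }\pi,y, \tag{2}$$

then the reduction has factor $A$. Conversely, a reduction with factor $A$ satisfies (2) once each $w_\pi$ is rescaled to total weight $A$, as the case $n=1$ shows.

Define the *overlap* of two rankings by

$$M_w(\pi,\sigma)=\sum_{L:\ \pi^{(L)}\ne\sigma^{(L)}}\min\{w_\pi(L),w_\sigma(L)\}.$$

Minimizing over each entry of $y$ separately gives

$$\min_y\,\bigl(c_\pi(y)+c_\sigma(y)\bigr)=M_w(\pi,\sigma). \tag{3}$$

For $\pi\neq\sigma$, the output $\Phi(y)$ differs from at least one of them. Hence (2) implies

$$M_w(\pi,\sigma)\ge1\qquad\text{for all }\pi\ne\sigma. \tag{4}$$

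### 3.3 Discussion

- *Need for weights.* For uniform weights, (4) applied to a swap of adjacent labels gives $A\ge\binom mk/\binom{m-2}{k-2}$. A change of aggregation rule alone can therefore gain at most a factor of two over (1).
- *Scope.* The model includes incomplete decompositions and rules that call classifiers adaptively. Our lower bound also covers subsets of size below $k$, since these can be simulated by restricting the prediction for a fixed superset.
- *Meaning of the error.* A weighted error can be larger or smaller than $\varepsilon$. Theorem 1 optimizes the factor in front of the error on the weighted training sets. Theorem 2 gives a bound that is at most (1) on every dataset.

## 4 Theoretical Analysis

We first define the constant in the main result. Let $r\ge k$ and $[r]=\{1,\dots,r\}$. For a $(k-1)$-set $T\subseteq[r-1]$ and $s\in[r]$, put

$$T\oplus s=\{j\in T:j<s\}\cup\{s\}\cup\{j+1:j\in T,\ j\ge s\}.$$

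These are the marked positions after a marked label is inserted at position $s$ into a list with marked positions $T$. A *move* is a triple $(T,s,t)$ with $1\le s<t\le r$ and $T\cap\{s,\dots,t-1\}\ne\emptyset$. Its *length* is $t-s$. Its *ends* are $T\oplus s$ and $T\oplus t$, which may coincide.

A *template* is a nonempty family $\Omega$ of $k$-subsets of $[r]$. Let $E(\Omega)$ be the sum of the inverse lengths of all moves with both ends in $\Omega$, and set

$$h_k=\sup_{r\ge k}\ \max_\Omega\ \frac{E(\Omega)}{|\Omega|}. \tag{5}$$

**Theorem 1 (Optimal training loss bound).**

(a) *For every $k\ge2$, we have $\ln k!<k(H_k-1)\le h_k\le k\ln k$. Moreover, $h_2=2\ln2$.*

(b) *There is an absolute constant $C$ such that, for all $2\le k\le m$,*

$$\frac{m\ln m}{2k\ln k}\le\frac{m(H_m-1)}{h_k}\le A(m,k)\le C\,\frac{m\ln m}{k\ln k}.$$

(c) *If $m\to\infty$ and $\ln k=o(\ln m)$, in particular if $k$ is fixed, then*

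$$A(m,k)=(1+o(1))\,\frac{m\ln m}{h_k}.$$

*Proof.* Steps 1 and 2 prove (a) and the lower bounds. Steps 3–5 give the sharp upper bound for fixed $k$, and Step 6 treats growing $k$.

**Step 1: The constant.** The template $\{[k]\}$ with $r=k$ gives

$$h_k\ge G(k)=\sum_{j=1}^{k-1}H_j>\sum_{j=1}^{k-1}\ln(j+1)=\ln k!.$$

For the upper bound, fix $\Omega$ and $T$, and let $V=\{s:T\oplus s\in\Omega\}$ have size $u$. The set $T$ cuts $[r]$ into $k$ intervals, and $(T,s,t)$ is a move exactly when $s<t$ lie in different intervals. Let $u_1,\dots,u_k$ count the elements of $V$ in these intervals. Closing the gaps in $V$ can only shorten distances. Omitting empty intervals, the contribution of $T$ to $E(\Omega)$ is therefore at most

$$G(u)-\sum_jG(u_j)=\sum_ju_j(H_u-H_{u_j})\le\sum_ju_j\ln\frac u{u_j}\le u\ln k.$$

Each member of $\Omega$ has exactly $k$ representations $T\oplus s$. Summing over $T$ gives $E(\Omega)\le|\Omega|\,k\ln k$.

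For $k=2$, let $\Omega$ consist of the pairs at distance at most $q$, so that $|\Omega|\le rq$. Each $T=\{j\}$ with $q\le j\le r-q$ contributes $G(2q)-2G(q)=2q(H_{2q}-H_q)$. Letting $r\to\infty$ and then $q\to\infty$ gives $h_2\ge2\ln2$. This proves (a).

**Step 2: The lower bound.** Suppose (2) holds with total weight $A$. For a $k$-set $S\subseteq[m]$, let $\bar w(S)$ be the average over $\pi$ of $w_\pi(L)$, where $L$ is the set of labels at the positions $S$ of $\pi$. Then $\sum_S\bar w(S)=A$.

Fix $s<t$. Draw $\pi$ uniformly, and obtain $\sigma$ by moving the label at position $s$ to position $t$. Then $\sigma$ is uniform as well. The sets $L$ on which the two rankings differ correspond bijectively to the moves $(T,s,t)$ with $r=m$. Such a set has positions $T\oplus s$ in $\pi$ and $T\oplus t$ in $\sigma$. Averaging (4) and using concavity of the minimum, we get

$$1\le\sum_{T:\ (T,s,t)\text{ a move}}\min\{\bar w(T\oplus s),\bar w(T\oplus t)\}.$$

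Divide by $t-s$ and sum over $s<t$. With $\Omega_\theta=\{S:\bar w(S)>\theta\}$ and $E(\emptyset)=0$, this yields

$$G(m)\le\int_0^\infty E(\Omega_\theta)\,d\theta\le h_k\int_0^\infty|\Omega_\theta|\,d\theta=h_kA.$$

The lower bounds in (b) and (c) follow.

**Step 3: Two lemmas.** Condition (4) involves only two rankings, whereas an aggregation rule must serve all rankings at once. The first lemma bridges this gap.

**Lemma 1.** *Suppose that (4) holds, and that $M_w(\pi,\sigma)\ge2$ for all $\pi\neq\sigma$ whose inversion graph is not a star with at least three edges. Then, for every $y$,*

$$\sum_\pi\max\{0,1-c_\pi(y)\}\le1.$$

*Consequently, (2) holds for the rule that returns each $\pi$ with probability $\max\{0,1-c_\pi(y)\}$ and assigns the remaining probability arbitrarily.*

*Proof.* Call $\pi$ a candidate if $c_\pi(y)<1$. We may assume that there are $\kappa\ge2$ candidates. By (3), the inversion graph of any two of them is a star with at least three edges (ignoring isolated vertices).

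Fix a candidate $\pi$, and suppose that its stars with two other candidates $\sigma,\tau$ have different centers $a,b$. The inversion graph of $\sigma$ and $\tau$ is the symmetric difference of these stars, which share at most the edge $ab$. Both $a$ and $b$ have degree at least two in this graph, so it is not a star, a contradiction. Thus all candidates agree after the deletion of one label $a$.

List the candidates as $\sigma_1,\dots,\sigma_\kappa$ by the position of $a$, and fix $L$. The set $J=\{i:\sigma_i^{(L)}=y_L\}$ is an interval, possibly empty. To each $i$ with $\sigma_i^{(L)}\ne\sigma_{i+1}^{(L)}$, assign the index $i$ if $J$ is empty or $i<\min J$, and the index $i+1$ otherwise. The assigned indices are distinct and lie outside $J$. Hence

$$\sum_{i\notin J}w_{\sigma_i}(L)\ge\sum_{i:\ \sigma_i^{(L)}\ne\sigma_{i+1}^{(L)}}\min\{w_{\sigma_i}(L),w_{\sigma_{i+1}}(L)\}.$$

Summing over $L$ gives $\sum_ic_{\sigma_i}(y)\ge\sum_{i<\kappa}M_w(\sigma_i,\sigma_{i+1})\ge\kappa-1$, which is the claim. ∎

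**Lemma 2.** *If a minimum vertex cover of the inversion graph $\Gamma$ of $\pi,\sigma$ has size $u$, then*

$$\sum_{ab\in\Gamma}\frac1{\max\{d_\pi(a,b),d_\sigma(a,b)\}}\ge\frac{H_u}2.$$

*Proof.* By (B), each denominator is at most $\deg a+\deg b$. Order the vertices by nonincreasing degree and direct each edge away from its earlier end. The vertices of positive out-degree form a cover, so there are at least $u$ of them. The $j$-th of them has in-degree at most $j-1$. If its out-degree is $o$, its outgoing edges contribute at least $o/(2(o+j-1))\ge1/(2j)$. ∎

**Step 4: The weights.** Fix $k$, a rational $\delta\in(0,1)$, and a template $\Omega$ on $[r]$ with $E(\Omega)>0$. The main part of the weights applies the template to random subsamples at all scales.

For $R\subseteq\mathcal L$ with $|R|\ge r$, place the labels of $R$ on a circle in the order $\pi$. Each of the $|R|$ starting points defines a *window*, the list of $r$ consecutive labels beginning there. Let $Z_\pi(L,R)$ count the pairs of a window and a set $S\in\Omega$ such that the labels at the positions $S$ of the window form $L$. Put $Z_\pi(L,R)=0$ if $|R|<r$. Let $R_p$ contain each label independently with probability $p$, and define

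$$v_\pi(L)=\int_0^1\mathbf E\,Z_\pi(L,R_p)\,\frac{dp}{p^2}.$$

We have $\sum_LZ_\pi(L,R)=|\Omega|\,|R|\,\mathbf 1[|R|\ge r]\le|\Omega|\min\{|R|,|R|(|R|-1)\}$. The total weight is thus independent of $\pi$, and

$$\sum_Lv_\pi(L)\le|\Omega|\int_0^1\min\{mp,m^2p^2\}\,\frac{dp}{p^2}=|\Omega|\,m(1+\ln m).$$

A cheaper second part handles exceptional pairs of rankings. Choose an integer $U$ with $\delta H_U\ge4$. An integer $D\ge\max\{U,3\}$, depending only on $\delta,U,r$, will be chosen in Step 5. Put

$$\varphi(d)=\frac\delta d+2\cdot\mathbf 1[d\le D+U]+\frac{2D}m,\qquad v'_\pi(L)=\binom{m-2}{k-2}^{-1}\sum_{\{a,b\}\subseteq L}\varphi(d_\pi(a,b)).$$

The total weight of $v'_\pi$ is $\sum_{d<m}(m-d)\varphi(d)\le\delta m\ln m+(3D+2U)m$. Each edge of the inversion graph $\Gamma$ lies in $\binom{m-2}{k-2}$ sets $L$, and $\varphi$ is nonincreasing. Therefore

$$M_{v'}(\pi,\sigma)\ge\sum_{ab\in\Gamma}\varphi\bigl(\max\{d_\pi(a,b),d_\sigma(a,b)\}\bigr). \tag{6}$$

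Our weights are

$$w=\frac{1+\delta}{E(\Omega)}\,v+v'. \tag{7}$$

Their overlap is at least the sum of the overlaps of the two summands. Their total is independent of $\pi$ and at most

$$\left((1+\delta)\frac{|\Omega|}{E(\Omega)}+\delta\right)m\ln m+O_{\delta,\Omega}(m). \tag{8}$$

**Step 5: The weights satisfy Lemma 1.** Let $\pi\ne\sigma$, let $K$ be a minimum vertex cover of their inversion graph, and put $u=|K|$. If $u>U$, then (6) and Lemma 2 give $M_w\ge2$. Assume from now on that $u\le U$.

For $a\in K$, let $j_a$ be the number of its neighbors outside $K$. Minimality gives $j_a\ge1$. The rankings agree outside $K$. On $(\mathcal L\setminus K)\cup\{a\}$, they differ by moving $a$ across these $j_a$ neighbors.

If some $j_a\le D$, then $a$ and such a neighbor are at distance at most $D+U$ in both rankings, and (6) gives $M_w\ge2$. If some $j_a\ge m/D$, the last term of $\varphi$ gives $M_w\ge2$. It remains to treat the case

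$$D<j_a<m/D\qquad\text{for all }a\in K. \tag{9}$$

Let $N_q$ be the number of moves of length $q$ with both ends in $\Omega$, so that $E(\Omega)=\sum_{q=1}^{r-1}N_q/q$. For $a\in K$ and $1\le q<r$, let $F_{a,q}$ be the event that the sample $R$ satisfies three conditions:

- $R\cap K=\{a\}$;
- $R$ contains exactly $q$ of the $j_a$ neighbors of $a$ outside $K$;
- $R$ contains at least $r$ of the other $m-u-j_a$ labels.

These events are pairwise disjoint. We claim that on $F_{a,q}$,

$$\sum_{L:\ \pi^{(L)}\ne\sigma^{(L)}}\min\{Z_\pi(L,R),Z_\sigma(L,R)\}\ge N_q. \tag{10}$$

By symmetry, assume that $a$ stands $q$ places later in $\sigma^{(R)}$ than in $\pi^{(R)}$. Take a move $(T,s,s+q)$ with both ends in $\Omega$. Consider the window of $\pi$ with $a$ at position $s$, and the window of $\sigma$ with $a$ at position $s+q$. They become the same list when $a$ is deleted. Hence the positions $T\oplus s$ of the first and $T\oplus(s+q)$ of the second carry the same set $L$. This set contains $a$ and a label that $a$ crosses, so $\pi^{(L)}\ne\sigma^{(L)}$. On either side, the window determines $s$, and the position set then determines $T$. Distinct moves thus give distinct contributions to both $Z_\pi$ and $Z_\sigma$, which proves (10).

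Writing $j=j_a$, we have

$$\mathbf P(R_p\in F_{a,q})=\binom jq\,p^{q+1}(1-p)^{j-q+u-1}\;\mathbf P\bigl(\mathrm{Bin}(m-u-j,p)\ge r\bigr).$$

Substitute $p=z/j$ in $\int_0^1\mathbf P(R_p\in F_{a,q})\,p^{-2}dp$. The integrand with respect to $z$ becomes

$$\binom jq j^{-q}\;z^{q-1}\Bigl(1-\frac zj\Bigr)^{j-q+u-1}\;\mathbf P\bigl(\mathrm{Bin}(m-u-j,z/j)\ge r\bigr).$$

By (9) and $u\le D$, we have $j>D$, and the binomial variable has mean at least $(D-2)z$. As $D\to\infty$, the integrand therefore tends to $z^{q-1}e^{-z}/q!$. The convergence is uniform for $z$ in any compact subset of $(0,\infty)$ and for all admissible $m,j,u,q$. The limit has integral $1/q$, and all integrands are nonnegative. So we can fix $D$, depending only on $\delta,U,r$, such that

$$\int_0^1\mathbf P(R_p\in F_{a,q})\,\frac{dp}{p^2}\ge\frac1{(1+\delta)q}.$$

A minimum of integrals is at least the integral of the minimum. With (10), this gives

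$$M_v(\pi,\sigma)\ge\sum_{a\in K}\sum_{q=1}^{r-1}\frac{N_q}{(1+\delta)q}=\frac{uE(\Omega)}{1+\delta},$$

and hence $M_w(\pi,\sigma)\ge u$. Either $u\ge2$, or $u=1$ and the inversion graph is a star with more than $D\ge3$ edges.

Lemma 1 now applies, so $A(m,k)$ is at most (8). Since $\delta$ and $\Omega$ were arbitrary, (c) holds for every fixed $k$.

**Step 6: Growing $k$.** Take an algorithm that always sorts correctly by asking for the orders of $k$-sets, and precede it by a uniformly random renaming of the labels. Let $w_\pi(L)$ be the expected number of times it asks for $L$ when all answers follow $\pi$. The total weight is the expected number of queries, which does not depend on $\pi$. Let $\Phi$ run the algorithm on $y$, stopping with an arbitrary output if the answers become inconsistent. It returns $\pi$ unless $y$ is wrong on some query of the run for $\pi$ with the same random choices. The union bound gives (2).

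For $k=2$, merge sort proves the upper bound in (b). For $k\ge3$, we use multi-pivot quicksort, in the spirit of [5], and include the analysis for completeness. Fix $2\le\nu<k$. In a bucket of $s>k$ labels, choose $\nu$ random pivots and query them together with groups of at most $k-\nu$ other labels. Queries with fewer than $k$ labels are padded. This splits the bucket using at most $s/(k-\nu)+1$ queries. At the end, pack the buckets of size at most $k$ greedily into at most $2m/k+1\le3m/k$ queries.

Follow one label, and count its bucket size as $0$ once it is a pivot. A given interval of $j$ labels in the bucket contains no pivot with probability at most $(1-j/s)^\nu$. So the expected size of the label's next bucket is at most

$$2\sum_{j=1}^s(1-j/s)^\nu\le\rho s,\qquad\rho=\frac2{\nu+1}\le\frac23.$$

By Markov's inequality, the expected number of splits in which the label takes part is at most

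$$\sum_{i\ge0}\min\{1,\rho^im/k\}\le\frac{\ln(m/k)}{\ln(1/\rho)}+4.$$

Markov's inequality also shows that each split reduces the size to at most $5s/6$ with probability at least $1/5$. On average, the label thus takes part in at most five splits with $s\in(k(6/5)^i,k(6/5)^{i+1}]$, for each $i\geq0$. Charging $1/s$ to each label of a split bucket bounds the expected number of splits by $30m/k$. Altogether,

$$A(m,k)\le\frac m{k-\nu}\left(\frac{\ln(m/k)}{\ln((\nu+1)/2)}+4\right)+\frac{33m}k.$$

For $\nu=\lceil k/2\rceil$, we have $k-\nu\ge k/3$ and $(\nu+1)/2\ge\max\{3/2,k/4\}\ge k^{1/5}$. This proves (b).

If $k\to\infty$ and $\ln k=o(\ln m)$, the choice $\nu=\lceil k/\ln k\rceil$ gives

$$A(m,k)\le(1+o(1))\frac{m\ln m}{k\ln k}\le(1+o(1))\frac{m\ln m}{h_k}.$$

Every sequence of values of $k$ has a subsequence that is constant or tends to infinity, so (c) follows. ∎

Some special cases illustrate the theorem.

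- For fixed $k$, sorting needs at least $\ln m!/\ln k!$ queries on average. By (a) and (c), no sorting algorithm attains the optimal leading constant through the union bound.
- For $k=2$, we obtain $A(m,2)=(\frac12+o(1))\,m\log_2m$. This is half the sorting bound, and the factor in (1) is $m(m-1)$.
- For every $k=o(m)$, the optimal factor is of smaller order than the factor in (1).

**Corollary 1 (Error correction).** *Let $w$ have total weight $A$ and satisfy (2) for some aggregation rule. If $c_\pi(y)<1/2$, then $\pi$ is the unique ranking of minimum cost. In particular, returning a ranking of minimum cost is a deterministic reduction with factor $2A$.*

*Proof.* By (3) and (4), every $\sigma\ne\pi$ has $c_\sigma(y)\ge1-c_\pi(y)>1/2$. Hence the loss of a minimizer is always at most $2c_\pi(y)$. ∎

The order in Theorem 1(b) is therefore also optimal for deterministic rules. We next show that a factor of order $m\ln m$ already holds for LR2MC itself, with weights that enter only the analysis. Let $g_\pi(L)$ be the smallest distance $d_\pi(a,b)$ between distinct labels of $L$, and put

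$$\Delta(g)=\sum_{j=1}^g\binom{m-1-j}{k-2}=\binom{m-1}{k-1}-\binom{m-1-g}{k-1}.$$

**Theorem 2 (Refined bound for LR2MC).** *Let $w_\pi(L)=2/\Delta(g_\pi(L))$. The total weight $W$ is independent of $\pi$ and satisfies $W\le2m(H_m-1)$. For all classifiers, all training sets and any tie-breaking, the LR2MC predictor $f$ satisfies*

$$\frac1n\sum_{i=1}^n\ell_{01}(\pi_i,f(x_i))\le W\varepsilon_w\le\frac{2m(m-1)}{k(k-1)}\,\varepsilon.$$

*Proof.* Suppose LR2MC returns $\sigma\ne\pi$, and let $\mathcal S$ be the family of $k$-sets on which the two rankings differ. As in [8], optimality of $\sigma$ implies that $y_L\ne\pi^{(L)}$ for at least half of the $L\in\mathcal S$.

Fix $L\in\mathcal S$ and put $g=g_\pi(L)$. The set $L$ contains an inverted pair $a,b$, and we can choose a set $P$ of $g-1$ labels between them in $\pi$. Every $k$-set containing both $a$ and $b$ belongs to $\mathcal S$. By (B), every $(k-1)$-subset of $\mathcal L\setminus\{a,b\}$ that meets $P$ becomes a member of $\mathcal S$ when a suitable one of $a,b$ is added. Thus

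$$|\mathcal S|\ge\binom{m-2}{k-2}+\binom{m-2}{k-1}-\binom{m-1-g}{k-1}=\Delta(g).$$

Every $L\in\mathcal S$ therefore has weight at least $2/|\mathcal S|$, and $c_\pi(y)\ge1$. This proves the first inequality. The second follows from $\Delta(g)\ge\binom{m-2}{k-2}$.

To bound $W$, note that a set with $g_\pi(L)=g$ consists of a pair at distance $g$ and $k-2$ labels outside the interval spanned by that pair. There are at most $(m-g)\binom{m-1-g}{k-2}$ such sets, while $\Delta(g)\ge g\binom{m-1-g}{k-2}$. Hence $W\le2\sum_{g<m}(m-g)/g=2G(m)$. ∎

## 5 Computational Complexity

As stated, the rule of Lemma 1 inspects all $m!$ rankings. This can be avoided at an arbitrarily small price in the leading constant.

**Corollary 2 (Efficient aggregation).** *For every fixed $k$ and $\eta>0$, and all sufficiently large $m$, the factor $(1+\eta)\,m\ln m/h_k$ is attained by a reduction whose weights and aggregation rule are computable in time polynomial in $m$.*

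*Proof.* Use the weights (7). For $L\subseteq R$, the count $Z_\pi(L,R)$ depends only on the numbers of sampled labels in the $k$ arcs between members of $L$. Thus $v_\pi(L)$ is a sum of at most $m^k$ integer multiples of beta integrals with integer parameters. Each weight, and hence each cost, is computable in polynomial time.

For every pair $a,b$, draw a uniformly random $k$-set $L_{ab}$ containing it. Independently, draw random pivot priorities for ordinary quicksort. Answer the comparison of $a$ and $b$ according to $y_{L_{ab}}$. With these random choices fixed, list the outputs of all runs in which at most $B=\lceil2/\delta^2\rceil$ answers are reversed. There are $m^{O(B)}$ such runs. Return each distinct listed ranking $\sigma$ with probability $\max\{0,1-c_\sigma(y)\}$, as Lemma 1 permits, and return any ranking with the remaining probability.

Fix $\pi$. The run in which all answers follow $\pi$ compares $a$ and $b$ with probability $2/(d_\pi(a,b)+1)$, independently of $L_{ab}$. Since $\varphi(d)\ge\delta/d$, the expected number of its comparisons that $y$ answers incorrectly is at most $(2/\delta)\,c_\pi(y)$. By Markov's inequality, $\pi$ is missing from the list with probability at most $\delta c_\pi(y)$. The failure probability is thus at most $(1+\delta)c_\pi(y)$, and the factor is at most $1+\delta$ times (8). It remains to choose $\delta$ small and $\Omega$ close to optimal in (5). ∎

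The degree of the polynomial depends on $k$ and $\eta$, so this result is mainly of theoretical interest. When only the order of the factor matters, the sorting rule of Step 6 is much cheaper.

## 6 Conclusion and Future Research

With importance weights, the factor by which errors on $k$-subsets are amplified into the 0/1 ranking loss falls from order $m^2/k^2$ to order $m\log m/(k\log k)$, and no further. For $k=m^{o(1)}$, formula (5) gives the leading constant.

Several questions remain open. We have evaluated $h_k$ exactly only for $k=2$; Theorem 1(a) also gives $h_k=k\ln k-O(k)$. The best leading constant for deterministic rules is determined only within a factor of two. Finally, the optimal weights emphasize labels that are close in the true ranking, and these may be harder to order. We have run no experiments, so the effect on predictive accuracy remains to be studied.
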